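\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{mainxx}[theorem]{Main result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\clim}{c_{\mathrm{lim}}}
\DeclareMathOperator{\Ker}{Kersize}
\DeclareMathOperator{\sinc}{sinc}

\title{Higher-Order Kernel Sizes\\-\\Optimal Accuracy Bounds for Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average kernel size of Gottschling, Iagaru, Gawlikowski and Sgouralis is an average over pairs of signals that share a measurement. It determines the smallest achievable $p$-th mean reconstruction error up to a factor of two. We replace pairs by $r$-tuples and reduce this factor to $1+O(r^{-\alpha})$, for every $p\in[1,\infty)$, every finite-dimensional pseudo-norm and every dataset. The exponent $\alpha$ is an explicit function of $p$ and of the convexity of the norm. We prove matching lower bounds for all $p$ and all $\ell_s$ norms, apart from the Euclidean root mean squared error, for which pairs are known to be exact. The implied constant is polynomial in the dimension, and for pixel-wise losses it does not depend on the number of pixels. Without a restriction on the space, no fixed $r$ improves on the factor of two. The optimal factor is also the exact limit on what any procedure can learn about the best generalization error from $r$ feasible solutions per measurement.
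\end{abstract}

\paragraph*{Keywords} Inverse problems, accuracy bounds, Bayes risk, polynomial approximation, uniform convexity

\section{Introduction}

When several signals lead to the same measurement, every reconstruction method makes errors. Gottschling, Iagaru, Gawlikowski and Sgouralis \cite{GIGS} quantify this with the average kernel size, a mean distance between two solutions for the same measurement. Their main theorem places the smallest achievable error between one half of this quantity and the quantity itself. It needs no assumption on the forward model or on how the solutions were obtained.

\subsection{How precisely can an accuracy limit be located?}

An interval whose endpoints differ by a factor of two cannot certify that a method is within ten percent of optimal. One can instead compute the best reconstruction for the sampled solutions of each measurement. That value is too optimistic for the underlying problem when there are few solutions per measurement, and more measurements do not remove the bias. An average over pairs can be estimated without bias from two solutions per measurement. We ask how narrow the interval becomes if one averages over $r$ solutions.

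\section{Overview of the paper}

We first describe the problem and its difficulties, and then summarize the results.

\subsection{Problem outline}

As in \cite{GIGS}, a signal $x\in\mathcal M_1\subset\X$ is to be recovered from $y=F(x,e)\in\mathcal M_2$, where $e\in\mathcal E$ is noise and $(\X,d_\X)$ is a pseudo-metric space. A dataset $\mathcal D_M$ consists of distinct measurements $y_1,\dots,y_K$ and feasible solutions $x_{k,1},\dots,x_{k,N(k)}$ for each $y_k$. Solutions may be repeated, and $M=\sum_kN(k)$. For $p\in[1,\infty)$, the error of a map $\phi:\mathcal M_2\to\X$ and the accuracy limit are
\[
\mathcal L(\mathcal D_M,\phi,p)=\Big(\frac1M\sum_{k,n}d_\X(x_{k,n},\phi(y_k))^p\Big)^{1/p},
\qquad \clim=\inf_\phi\mathcal L(\mathcal D_M,\phi,p).
\]
Allowing set-valued maps, with the Hausdorff distance, does not change the infimum. For $N(k)\ge2$, \cite[Theorem 3.3]{GIGS} states that
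\begin{equation}\label{eq:source}
\tfrac12\Ker\le\clim\le\Ker,\qquad
\Ker^p=\frac1M\sum_k\frac1{N(k)-1}\sum_{n\ne n'}d_\X(x_{k,n},x_{k,n'})^p.
\end{equation}

\subsection{Challenges for closing the gap}

\textit{(i) Pairs do not suffice.} For the mean absolute error on the real line, no function of two or three solutions has a factor below two (Proposition \ref{prop:mae}).

\smallskip\noindent
\textit{(ii) The empirical optimum is too biased.} For $p=1$ and two equally likely solutions $\pm1$, the optimal error is $1$. Its expected value on $r$ samples is $1-\E|x_1+\dots+x_r|/r$. The bias has order $r^{-1/2}$, whereas the optimal rate is $r^{-1}$.

\smallskip\noindent
\textit{(iii) The bounds are multiplicative.} One function must work for all datasets, with no knowledge of their location or scale. This includes datasets whose error comes from a very small fraction of very distant solutions.

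\subsection{Contributions}

\begin{mainxx}[Optimal Accuracy Bounds - Theorems \ref{thm:main} and \ref{thm:optimal}]
For every finite-dimensional pseudo-norm and every $p$, an average over $r$-tuples of solutions satisfies \eqref{eq:source} with $1+O(r^{-\alpha})$ in place of $2$. The optimal exponents for the two extreme classes of norms are as follows.
\begin{center}
\upshape
\begin{tabular}{lcccc}
\toprule
&$p=1$&$1<p<2$&$p=2$&$p>2$\\
\midrule
arbitrary norm (worst case)&$1$&$4/(p+2)$&$1$&$2/p$\\
Euclidean norm&$1$&$2$&exact&$2/(p-1)$\\
\bottomrule
\end{tabular}
\end{center}
Formula \eqref{eq:alpha} gives the optimal exponent for every other $\ell_s$ norm.
\end{mainxx}

The entry ``exact'' is the classical identity $\E\|x-x'\|_2^2=2\E\|x-\E x\|_2^2$ for independent copies. Theorem \ref{thm:metric} treats general pseudo-metric spaces and shows that some restriction on the space is necessary.

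\begin{mainxx}[Bounds on the Generalization Error - Theorem \ref{thm:sampling}]
With $r$ independent solutions per measurement and $K\to\infty$, the best generalization error can be located within the same factor. No procedure has a smaller factor than the best averages over $r$-tuples.
\end{mainxx}

\subsection{Outline}

Section \ref{sec:main} states the deterministic bounds, and Section \ref{sec:conv} treats random samples. Sections \ref{sec:previous} and \ref{sec:discussion} discuss earlier work and limitations. The proofs are in Section \ref{sec:proofs}.

\section{Main results}\label{sec:main}

\subsection{Problem formulation}

Let $\mathcal P$ be the set of finitely supported probability measures on $\X$. For $\mu\in\mathcal P$ and a function $h:\X^r\to\R$, put
\[
f_\mu(z)=\int d_\X(x,z)^p\,d\mu(x),\qquad R(\mu)=\inf_{z\in\X}f_\mu(z),\qquad P_h(\mu)=\int h\,d\mu^{\otimes r}.
\]
If $\mu_k$ is the empirical measure of the solutions for $y_k$, then $\clim^p=\sum_k\frac{N(k)}MR(\mu_k)$.

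\begin{definition}[Kernel Size of Order $r$]
For $r\ge2$ and $h:\X^r\to\R$ with $P_h\ge0$, let
\[
\Ker_h^p=\sum_k\frac{N(k)}MP_h(\mu_k)
=\frac1M\sum_k\frac1{N(k)^{r-1}}\sum_{n_1,\dots,n_r=1}^{N(k)}h(x_{k,n_1},\dots,x_{k,n_r}).
\]
We say that $h$ has \emph{gap} $\Gamma\ge1$ if $\Gamma^{-1}\Ker_h\le\clim\le\Ker_h$ on every dataset. The infimum of the gaps of all such functions of $r$ variables is denoted by $\Gamma_r(\X,p)$.
\end{definition}

Since $R$ and $P_h$ are continuous in the weights of $\mu$, having gap $\Gamma$ is equivalent to
\begin{equation}\label{eq:gap}
R(\mu)\le P_h(\mu)\le\Gamma^pR(\mu)\qquad\text{for all }\mu\in\mathcal P.
\end{equation}
Unlike \eqref{eq:source}, the definition counts repeated indices, so it applies for all $N(k)\ge1$. The function $h=d_\X(x_1,x_2)^p$ of \cite{GIGS} still has gap $2$, because the triangle inequality gives
\begin{equation}\label{eq:pair}
R(\mu)\le\int f_\mu(x)\,d\mu(x)\le2^pR(\mu).
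\end{equation}

A norm is \emph{$q$-convex} with constant $\gamma>0$, where $2\le q<\infty$, if
\[
\Big\|\frac{u+v}2\Big\|^q+\gamma\Big\|\frac{u-v}2\Big\|^q\le\frac{\|u\|^q+\|v\|^q}2\qquad\text{for all }u,v.
\]
By convention every norm is $\infty$-convex with $\gamma=1$. The $\ell_s$ norm is $s$-convex with $\gamma=1$ for $s\ge2$, and $2$-convex with $\gamma=s-1$ for $1<s\le2$ \cite{BCL}. Pseudo-norms are treated by passing to the quotient space, and complex spaces are regarded as real. Define
\begin{equation}\label{eq:alpha}
\alpha(p,q)=\begin{cases}
1,&p=1,\\
4/(2+p-2p/q),&1<p\le2,\\
2/(p-p/q),&2\le p\le q,\\
2/(p-1),&p\ge q.
\end{cases}
\end{equation}

\subsection{Sharp accuracy bounds of order $r$}

\begin{theorem}[Accuracy Bounds of Order $r$]\label{thm:main}
Let $p\in[1,\infty)$ and $q\in[2,\infty]$. Let $\X$ be a normed space of dimension at most $d$ that is $q$-convex with constant $\gamma$. For every $r\ge2$ there is a symmetric Borel function $h:\X^r\to\R$ such that, for every forward problem and every dataset,
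\[
\frac{\Ker_h}{1+Cd^{c_0}r^{-\alpha(p,q)}}\le\inf_\phi\mathcal L(\mathcal D_M,\phi,p)\le\Ker_h.
\]
Here $c_0$ is an absolute constant and $C$ depends only on $p,q,\gamma$. The same bound holds on any finite product of such spaces with the norm $(\sum_i\|x^{(i)}\|^p)^{1/p}$.
\end{theorem}

In imaging, the factors of the product are the pixels and $d$ is the number of channels. For example, the pixel-wise $\ell_p$ loss has $d=1$ and $q=2$ at every image size.

\begin{theorem}[Optimality of the Exponents]\label{thm:optimal}
Let $d\ge2$, $p\in[1,\infty)$ and $s\in[1,\infty]$, with $(p,s)\ne(2,2)$. Put $q=\max(2,s)$ if $s>1$, and $q=\infty$ if $s=1$. There are $c,C>0$, depending only on $p$ and $s$, such that for all $r\ge2$
\[
c\,r^{-\alpha(p,q)}\le\Gamma_r(\ell_s^d,p)-1\le Cd^{c_0}r^{-\alpha(p,q)}.
\]
\end{theorem}

For a general space with $d_\X\not\equiv0$, let $\hat\mu_k$ be the empirical measure of $k$ independent samples from $\mu$. Let $\rho_k$ be the infimum of $\E R(\hat\mu_k)/R(\mu)$ over $\mu\in\mathcal P$ with $R(\mu)>0$.

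\begin{theorem}[General Pseudo-Metric Spaces]\label{thm:metric}
For all $r\ge2$ and $k\ge1$,
\[
\rho_r\le\Gamma_r(\X,p)^{-p}\le\rho_k+8r^4/k.
\]
In particular, $\Gamma_r(\X,p)\to1$ if and only if $\rho_k\to1$. Moreover,
\[
\Gamma_r(\ell_\infty^d,p)^{-p}\le2^{-p}+10r^2/\sqrt d.
\]
\end{theorem}

Thus no fixed order improves the factor of two over all the spaces admitted in \cite{GIGS}, and the exponent $c_0$ in Theorem \ref{thm:main} must be positive.

\subsection{Fast bounds for the mean absolute error}

For the pixel-wise mean absolute error, optimal kernel sizes can be computed by sorting. Let $\beta=0.2801\ldots$ be Bernstein's constant: the best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree $r$ has error $(\beta+o(1))/r$ \cite{Bernstein,VC}.

\begin{proposition}\label{prop:mae}
The number $\Gamma_r=\Gamma_r(\ell_1^m,1)$ does not depend on $m$, and
\[
\Gamma_2=\Gamma_3=2,\qquad\Gamma_4=\frac{17+7\sqrt7}{27}<1.316,\qquad\Gamma_r=1+\frac{2\beta+o(1)}r.
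\]
The gap $\Gamma_4$ is attained by the sum over all coordinates of $\frac14(x_{(4)}-x_{(1)})+\frac34(x_{(3)}-x_{(2)})$, where $x_{(1)}\le\dots\le x_{(4)}$ are the four values in that coordinate.
\end{proposition}

\section{Convergence under additional assumptions}\label{sec:conv}

Let $\X$ be a finite-dimensional normed space and let $\mathcal M_1$ have diameter $D<\infty$. Suppose that $(x,e)$ is random and $F$ is measurable, and let $\mu^y$ be the conditional law of $x$ given $y=F(x,e)$. The best generalization error $c_*$ over measurable maps satisfies
\[
c_*^p=\inf_\phi\E\|x-\phi(y)\|^p=\E R(\mu^y),
\]
as one sees by choosing near-minimizers from a countable dense set. We observe $K$ independent measurements $y_k$, each with $r$ independent solutions $x_{k,1},\dots,x_{k,r}$ drawn from $\mu^{y_k}$.

\begin{theorem}[A Fixed Number of Solutions per Measurement]\label{thm:sampling}
\leavevmode
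\begin{itemize}
\item[(i)] Let $h$ be symmetric and Borel with gap $\Gamma$, and let $U=\frac1K\sum_kh(x_{k,1},\dots,x_{k,r})$. For $\eta\in(0,1)$ put $\delta=(2\mathrm e)^r(\Gamma D)^p\sqrt{2\log(2/\eta)/K}$. With probability at least $1-\eta$,
\begin{equation}\label{eq:interval}
\Gamma^{-p}(U-\delta)\le c_*^p\le U+\delta.
\end{equation}
\item[(ii)] If $1\le\Gamma<\Gamma_r(\X,p)$, there are a finite set $\mathcal M_1$ and $\delta>0$ with the following property. For every $K$, no function $U$ of the observations satisfies \eqref{eq:interval} with probability at least $2/3$ for all inverse problems with signal set $\mathcal M_1$.
\end{itemize}
\end{theorem}

\section{Relation to previous work}\label{sec:previous}

The factor of two appears for measures in \cite{GCAH} and for finite datasets in \cite{GIGS}. Gottschling, Gawlikowski and Caprio \cite{GGC} extend it to regression and classification, and record the exact Euclidean identity. Naor and Oleszkiewicz \cite{NO} prove sharp inequalities between pairwise and centered moments in Lebesgue spaces. These results concern averages over pairs.

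For mixtures of Bernoulli laws with $r$ samples per component, the additive error $1/r$ is optimal, while the plug-in error is $r^{-1/2}$ \cite{TKV,VKVK}. Proposition \ref{prop:mae} is a multiplicative counterpart of this phenomenon and rests on Bernstein's theorem. Ahdritz et al.\ \cite{Ahdritz} use repeated discrete labels to estimate aleatoric uncertainty. The downward bias of empirical optimal values is classical \cite{MMW}. To our knowledge, the multiplicative bounds of Theorem \ref{thm:main} and the optimal exponents of Theorem \ref{thm:optimal} are new.

Our construction borrows from quantum computing, although its result is an ordinary function $h$. Quantum algorithms yield polynomials of low degree \cite{Beals}, a fact that Drucker and de Wolf \cite{DdW} used to reprove Jackson's theorem. The unitary operator, test vector and interval search in Lemmas \ref{lem:test} and \ref{lem:bounded} come from the mean estimator of Kothari and O'Donnell \cite{KO}. Truncation at an estimated scale appears there and in \cite{Hamoudi}. We prove the version that we need. Quantum speedups for stochastic optimization are studied in \cite{SZ,Luo}. Here we need relative error in expectation, with no given scale and no logarithmic loss.

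We also use the optimization theorem of Lee, Sidford and Vempala \cite{LSV} and the volume-doubling argument of Awerbuch and Kleinberg \cite{AK}. Lemma \ref{lem:variance} is a variance condition of the kind used for fast learning rates \cite{BM}. The polynomial in $1/k$ in the proof of Theorem \ref{thm:metric} is an idea of Zhandry \cite{Zhandry}. The duality between approximation and moment matching in Theorem \ref{thm:sampling}(ii) is standard \cite{LNS}.

\section{Discussion and conclusion}\label{sec:discussion}

The results determine how the gap between the two accuracy bounds depends on the number of solutions that are compared. They do not give a faster way to compute $\clim$ on a fixed dataset, which in a normed space is a convex program. Outside Proposition \ref{prop:mae} we make no claim that $h$ can be evaluated efficiently. The deviation term in Theorem \ref{thm:sampling} is exponential in $r$, so it is useful when there are many measurements with few solutions each. We have not optimized $c_0$, and we do not know whether the dimension can be removed for Euclidean norms with $p\ne2$.

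\section{Proofs}\label{sec:proofs}

The middle term of \eqref{eq:pair} is the expected error of a random reconstruction whose law is linear in $\mu$. To prove Theorem \ref{thm:main}, we construct a nearly optimal random reconstruction whose law is a polynomial in $\mu$.

\subsection{Polynomials and rules}

Call $P:\mathcal P\to\R$ a \emph{polynomial of degree at most $r$} if $P(\sum_iw_i\delta_{x_i})$ is such a polynomial in the weights for fixed points, and is Borel in the points for fixed weights. This class is closed under pointwise limits. Homogenizing with $\sum_iw_i=1$ and polarizing gives $P=P_h$, where
\begin{equation}\label{eq:polar}
h(x_1,\dots,x_r)=\frac1{r!}\sum_{\emptyset\ne I\subset\{1,\dots,r\}}(-1)^{r-|I|}|I|^r\,P\Big(\frac1{|I|}\sum_{i\in I}\delta_{x_i}\Big).
\end{equation}
The same formula recovers any symmetric $h$ from $P_h$. Hence a symmetric $h$ with gap $\Gamma$ satisfies
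\begin{equation}\label{eq:hbound}
|h(x_1,\dots,x_r)|\le(2\mathrm e)^r\Gamma^p\max_{i,j}d_\X(x_i,x_j)^p.
\end{equation}

A \emph{rule of order $n$} is a countable family of nonnegative polynomials of degree at most $n$ with sum one. For each $\mu$ we view it as the law of a random outcome. Rules can be run one after another, each chosen according to the earlier outcomes. The probabilities multiply, so the resulting order is at most the largest sum of orders along a sequence of outcomes. Randomness that does not depend on $\mu$ has order zero. Running a rule on the image of $\mu$ under a fixed Borel map gives a rule for $\mu$ of the same order.

\subsection{Estimating a mean by a rule}

In this subsection all functions are Borel and all constants are absolute. For a real function $g$ and an integer $n\ge1$, define the seminorm
\[
\|g\|_{[n]}=\min_{g=g_1+g_2}\Big(\|g_1\|_{L^1(\mu)}+\frac1n\|g_2\|_{L^2(\mu)}\Big).
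\]
By the Cauchy--Schwarz inequality, every set $A$ satisfies
\begin{equation}\label{eq:set}
\int_A|g|\,d\mu\le\max\big(1,n\sqrt{\mu(A)}\big)\|g\|_{[n]}.
\end{equation}
Write $m=\int g\,d\mu$, $\sigma=\|g\|_{L^2(\mu)}$ and $\sinc t=(\sin t)/t$.

\begin{lemma}\label{lem:test}
For every $g$ and $k\ge1$ there is a polynomial $\pi:\mathcal P\to[0,1]$ of degree less than $2k$ with $|\pi(\mu)-\sinc^2(km)|\le14\sigma$.
\end{lemma}

\begin{proof}
Put $\omega=(1+\mathrm ig)/(1-\mathrm ig)$. On complex $L^2(\mu)$, the operator $Vu=2\int\omega u\,d\mu-\omega u$ is unitary, being a unimodular multiplication followed by a reflection. Let $H(\zeta)=\frac1k\sum_{j<k}\zeta^j$ and $\pi(\mu)=\|H(V)1\|^2\in[0,1]$. Each value of $V^j1$ is a polynomial of degree at most $j$ in the weights, so $\pi$ has degree at most $2k-1$.

We may assume $\sigma\le1$. Let $\psi=1-\mathrm ig$ and $\zeta=\mathrm e^{2\mathrm im}$. Then $V\psi=\psi+2\mathrm im$, and therefore
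\[
\|(V-\zeta)\psi\|\le|1+2\mathrm im-\zeta|+|1-\zeta|\sigma\le2m^2+2|m|\sigma\le4|m|\sigma.
\]
Apply the identity
\[
(1-\zeta)(H(V)-H(\zeta))=H(V)(V-\zeta)-(V^k-\zeta^k)/k
\]
to $\psi$. The right side has norm at most $2\|(V-\zeta)\psi\|$, and $|1-\zeta|\ge1.68|m|$. Thus $\|(H(V)-H(\zeta))\psi\|\le4.8\sigma$. This also holds if $m=0$, since then $V\psi=\psi$. Replacing $\psi$ by $1$ costs at most $2\sigma$. Finally, $|H(\zeta)|=|\sinc(km)/\sinc m|$ differs from $|\sinc(km)|$ by at most $m^2/6$. So $\sqrt{\pi(\mu)}$ is within $7\sigma$ of $|\sinc(km)|$, and both lie in $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:bounded}
If $|g|\le n$, there is a rule of order at most $Cn$ whose outcome satisfies $\E|\hat m-m|\le C(1+\sigma^2)/n$ for every $\mu$.
\end{lemma}

\begin{proof}
Let $\lambda=3/2$ and $l_i=\lambda^i/n$. Start with an interval of length $l_I$ that contains $[-n,n]$, where $I\le C\log(2n)$. At stage $i=I,\dots,1$, let the current interval be $[t,t+l_i]$. Apply Lemma \ref{lem:test} with
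\[
k_i=\lceil600(1+n\lambda^{-i/2})\rceil\quad\text{to the function}\quad g_i=\frac{\pi(g-t)}{k_il_i},
\]
where $\pi$ now denotes the circle constant. Use the resulting polynomial as the acceptance probability of a test, and repeat the test $Ci$ times. Keep the left two thirds of the interval if a majority accepts, and the right two thirds otherwise. Output the left endpoint of the last interval. The total order is at most $C\sum_iik_i\le C(I^2+n)\le Cn$.

Suppose that $m\in[t,t+l_i]$ and $\sigma^2\le\lambda^i$. Then $\|g_i\|_{L^2}\le\pi(\sigma+l_i)/(k_il_i)\le\pi/600$. The acceptance probability is thus within $0.08$ of $\sinc^2(\pi(m-t)/l_i)$. It is at least $0.6$ if $m$ is in the left third, and at most $0.4$ if $m$ is in the right third. By Hoeffding's inequality, this stage discards $m$ with probability at most $4^{-i}$.

If $m$ is first discarded at stage $i$, the final error is at most $l_i$. For $\lambda^i<\sigma^2$ this is at most $\sigma^2/n$. If $m$ is never discarded, the error is at most $1/n$. Hence $\E|\hat m-m|\le(1+\sigma^2)/n+\sum_i4^{-i}l_i$.
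\end{proof}

The next lemma selects a scale. For a function $u\ge0$ and $s>0$, put
\[
b(s)=\int\min(u/s,n^2)\,d\mu,\qquad b(0)=n^2\mu(u>0).
\]

\begin{lemma}\label{lem:scale}
There is a rule of order at most $Cn$ with outcome $S\in\{0\}\cup2^{\mathbb Z}$ such that
\[
\Prob(S>s)\le Cb(s)^3\quad(s\in2^{\mathbb Z}),\qquad\Prob(b(S)\ge t)\le Ct^{-3}\quad(t>0).
\]
\end{lemma}

\begin{proof}
Let $N\in\{n,n+1\}$ be odd, and let $\mathsf T_N$ be the Chebyshev polynomial, so that $|\mathsf T_N(v)|=|\sin(N\arcsin v)|$. The polynomial $\varphi(v)=v^2(\mathsf T_N(\sqrt v)^2/v)^6$ satisfies $0\le\varphi(v)\le\min(N^{12}v^2,v^{-4})$ on $[0,1]$. It is at least $cN^{12}v^2$ on $[0,N^{-2}]$, so $\int_0^1\varphi\ge cN^6$. Therefore $G(v)=\int_v^1\varphi\big/\int_0^1\varphi$ is a decreasing polynomial of degree at most $Cn$ with
\[
G(v)\le C(n^2v)^{-3},\qquad1-G(v)\le C(n^2v)^3.
\]
The function $b$ is linear in $\mu$. It is continuous and nonincreasing in $s\ge0$, and tends to zero at infinity. So $\Prob(S\le s)=G(b(s)/n^2)$, for $s\in\{0\}\cup2^{\mathbb Z}$, defines a rule. The first bound is immediate. For the second, evaluate this distribution function at the largest such $s$ with $b(s)\ge t$, if there is one.
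\end{proof}

We will use that $\E b(S)^2\le C$ and $\E S=\sum_{s\in2^{\mathbb Z}}s\,\Prob(S>s)$.

\begin{lemma}\label{lem:mean}
For every $g$ and $n$ there is a rule of order at most $Cn$ with $\E|\hat m-m|\le C\|g\|_{[n]}$ for every $\mu$.
\end{lemma}

\begin{proof}
Draw $S$ from Lemma \ref{lem:scale} with $u=g^2$. Let $\xi=\|g\|_{[n]}$, attained at $g=g_1+g_2$. According to whether $|g_2|\ge|g|/2$ or $|g_1|\ge|g|/2$, we have
\[
\min(g^2/s,n^2)\le4g_2^2/s+2n|g_1|/\sqrt s.
\]
Hence $b(s)\le6n\xi/\sqrt s$ for $s\ge n^2\xi^2$, which gives $\E S\le Cn^2\xi^2$.

If $S=0$, output $0$. Otherwise apply Lemma \ref{lem:bounded} to $g/\sqrt S$ clipped to $[-n,n]$, which has second moment $b(S)$, and multiply the outcome by $\sqrt S$. In both cases $g$ has been altered only on $A=\{|g|>n\sqrt S\}$, and $n^2\mu(A)\le b(S)$. By \eqref{eq:set} and the Cauchy--Schwarz inequality,
\[
\E|\hat m-m|\le\frac Cn\,\E\big[\sqrt S(1+b(S))\big]+\xi\,\E\big[1+\sqrt{b(S)}\big]\le C\xi.\qedhere
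\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We may assume $\dim\X=d$. Here $c$ and $C$ depend only on $p,q,\gamma$, and numbered constants are absolute. Write $f=f_\mu$ and $\ell_z(x)=\|x-z\|^p$. Let $z^*$ minimize $f$, and let $\Delta(z)=f(z)-R(\mu)$. Put
\[
a=\min(1,2/p),\qquad
\vartheta=\begin{cases}0,&p=1,\\(2-p)/4+p/(2q),&1<p\le2,\\1/\max(p,q),&p\ge2.\end{cases}
\]
Then $0\le\vartheta\le1/2$ and $\alpha:=\alpha(p,q)=a/(1-\vartheta)\le2$. We use the convention $0^0=1$. The exponents enter through the following estimate.

\begin{lemma}\label{lem:variance}
For all $\mu$, $z$ and $n$, we have $\|\ell_z-\ell_{z^*}\|_{[n]}\le Cn^{-a}\Delta(z)^\vartheta f(z)^{1-\vartheta}$.
\end{lemma}

\begin{proof}
The cases $f(z)=0$ and $z=z^*$ are trivial. Otherwise rescale so that $f(z)=1$. Put $g=\ell_z-\ell_{z^*}$, $t=\|z-z^*\|$ and
\[
W=\|x-z\|+\|x-z^*\|,\qquad V=\|x-z\|-\|x-z^*\|.
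\]
Then $|V|\le t\le W$ and $\|W\|_{L^p}\le2$, so $t\le2$. Also $|g|\le p|V|W^{p-1}$. For $p=1$ this gives $\|g\|_{[n]}\le2/n$.

Let $p>1$, and write $J_p(u,v)=\frac12(\|u\|^p+\|v\|^p)-\|\frac{u+v}2\|^p$. If $\|u\|=1+\delta$ and $\|v\|=1-\delta$, then $w=\|\frac{u+v}2\|\le1$ and
\[
J_p(u,v)\ge c\delta^2+(1-w),\qquad J_q(u,v)\le C\delta^2+q(1-w)\quad(q<\infty).
\]
For finite $q$ it follows that $J_p(u,v)\ge cJ_q(u,v)\ge c\|u-v\|^q$. By homogeneity,
\[
J_p(x-z,x-z^*)\ge c\,(V^2W^{p-2}+t^qW^{p-q}),
\]
where the last term is omitted if $q=\infty$. The integral of the left side is at most $\Delta(z)/2$, because $f(\frac{z+z^*}2)\ge R(\mu)$. Use $W\ge t$ if $p\ge q$, and Jensen's inequality $\int W^{p-q}\,d\mu\ge2^{p-q}$ if $p<q$. This gives
\begin{equation}\label{eq:growth}
\int V^2W^{p-2}\,d\mu\le C\Delta(z),\qquad t\le C\Delta(z)^{1/\max(p,q)}.
\end{equation}
For $q=\infty$ the second bound is just $t\le2$.

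If $1<p<2$, H\"older's inequality gives
\[
\int g^2\,d\mu\le p^2\Big(\int V^2W^{p-2}\,d\mu\Big)^{1-p/2}\Big(\int V^2W^p\,d\mu\Big)^{p/2}
\le C\Delta(z)^{1-p/2}t^p\le C\Delta(z)^{2\vartheta}.
\]
If $p\ge2$, let $L=n^{2/p}$, $g_1=g1_{W>L}$ and $g_2=g-g_1$. Then $\|g_1\|_{L^1}\le Ct/L$ and $\|g_2\|_{L^2}\le CtL^{p/2-1}$. So $\|g\|_{[n]}\le Ctn^{-2/p}$, and \eqref{eq:growth} completes the proof.
\end{proof}

We use the following form of \cite[Theorems 14 and 15]{LSV}.

\begin{lemma}[Lee, Sidford and Vempala]\label{lem:lsv}
Let a convex body $\mathcal C\subset\R^m$ contain a given Euclidean ball of radius $1/2$ and lie in the concentric ball of radius $\varrho\ge1$. For $0<\eta<1/2$ put $\delta=(\eta/(m\varrho))^{c_1}$. There is a randomized algorithm that, with probability at least $1-\eta$, finds a point of $\mathcal C$ maximizing a given linear functional of norm one up to $1/4$. It makes at most $1/\delta$ membership queries, and queries within distance $\delta$ of $\partial\mathcal C$ may be answered arbitrarily.
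\end{lemma}

The cited theorems bound the expected number of queries and return a point near $\mathcal C$. Markov's inequality and a small contraction toward the center give the form above. We round the queries and the output to rational points, so there are only countably many possible transcripts.

\begin{lemma}\label{lem:search}
There is a rule of order at most $Cd^{c_2/a}n$ whose outcome $Z\in\X$ always satisfies $\|Z\|\le4$, and satisfies $\Prob(\Delta(Z)\le n^{-\alpha})\ge3/4$ whenever $f(0)\le1$.
\end{lemma}

\begin{proof}
Assume $f(0)\le1$ in the analysis. Let $\Lambda(T)=\{\Delta\le T\}$ and $T_j=2^{p-j}$, and let $J$ be the first index with $T_J\le n^{-\alpha}$. Multiples of an ellipsoid denote dilations about its center. With $\kappa=216d^2$, we construct ellipsoids such that, unless a phase fails,
\begin{equation}\label{eq:invariant}
B_j\subset\Lambda(T_j)\subset\kappa B_j.
\end{equation}
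By Minkowski's inequality, $\Lambda(T_0)$ contains the unit ball of $\X$ and lies in the ball of radius $4$. So we take for $B_0$ the John ellipsoid of the unit ball.

\emph{The convex body of phase $j$.} Write $T=T_j$, and use affine coordinates in which $B_j$ is the Euclidean unit ball. Let $z_j$ be its center, and put
\[
v(z)=\frac{f(z)-f(z_j)}T,\qquad\mathcal C=\{(z,t):v(z)\le t\le2\},\qquad\Lambda'=\{v\le2\}.
\]
Then $\Delta/T-1\le v\le\Delta/T$. Convexity gives
\[
B_j\subset\Lambda(T)\subset\Lambda'\subset\Lambda(3T)\subset z^*+3(\Lambda(T)-z^*)\subset5\kappa B_j.
\]
Hence $B_j\times[1,2]\subset\mathcal C\subset5\kappa B_j\times[-1,2]$, and Lemma \ref{lem:lsv} applies with $\varrho=6\kappa$.

\emph{The next ellipsoid.} Minimizing $t$ over $\mathcal C$ gives a point $\hat z$ with $\Delta(\hat z)\le T/4$. Next start from a regular simplex inscribed in $B_j$. For each facet, optimize over $\mathcal C$ in both normal directions of that facet. The largest distance of a point of $\Lambda'$ from the hyperplane of the facet is at least $1$, so we find a point of $\Lambda'$ with at least half that distance. If replacing the opposite vertex by this point at least doubles the volume, make the replacement and start over. There are at most $d\log_2(5\kappa d)$ replacements, and we impose this limit in every case.

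At the end, all barycentric coordinates of points of $\Lambda'$ are at least $-4$. So $\Lambda'$ lies in the dilate of the simplex about its centroid by $4d+5\le9d$. The John ellipsoid $B$ of the simplex therefore satisfies $B\subset\Lambda'\subset9d^2B$. Let $B_{j+1}$ be the image of $B$ under the homothety with center $\hat z$ and ratio $1/12$. On $B_{j+1}$ we have $\Delta\le T/4+3T/12=T/2$. The set $\Lambda(T/2)$ lies in a translate of $108d^2B_{j+1}$ and contains the center of $B_{j+1}$. It thus lies in $\kappa B_{j+1}$, which is \eqref{eq:invariant}.

\emph{Membership queries.} Reject queries outside $5\kappa B_j\times[-1,2]$. For any other query $(z,t)$, apply Lemma \ref{lem:mean} with parameter $k$ to $(\ell_z-\ell_{z_j})/T$, and accept if the estimate $\hat v$ is at most $t$. Put $Y=\Delta(z)+T$. Since $\Delta(z_j)\le T\le2^p$ and $f\le1+\Delta$, Lemma \ref{lem:variance} yields
\begin{equation}\label{eq:noise}
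\E|\hat v-v(z)|\le\frac{Ck^{-a}}T\,Y^\vartheta(1+Y)^{1-\vartheta}
\le Ck^{-a}T^{\vartheta-1}\frac YT\le C(kT^{1/\alpha})^{-a}(v(z)+2).
\end{equation}
Suppose that $|\hat v-v(z)|\le\delta'(v(z)+2)$ with $\delta'\le1/2$. Then a wrong answer forces $|v(z)-t|\le8\delta'$. A wrongly rejected point is within $8\delta'$ of $(z,v(z))\in\partial\mathcal C$. For a wrongly accepted point, $(z,t+8\delta')/(1+4\delta')$ lies in $\mathcal C$, because $v$ is convex and vanishes at the origin of the present coordinates. So wrong answers occur only within $O(\varrho\delta')$ of $\partial\mathcal C$, with an absolute implied constant.

\emph{The order.} Put $i=J-j\ge1$, and allow phase $j$ to fail with probability $1/(10i^2)$. These probabilities sum to less than $1/4$. The phase calls Lemma \ref{lem:lsv} $O(d^2\log(2d))$ times. Hence the number of queries, the required $1/\delta'$, and the inverse of the permitted failure probability per query are all at most $(2di)^{c_3}$. By \eqref{eq:noise} and Markov's inequality, $k=\lceil C(2di)^{2c_3/a}T^{-1/\alpha}\rceil$ suffices. The total order is at most
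\[
C\sum_{i\ge1}(2di)^{3c_3/a}(2^iT_J)^{-1/\alpha}\le Cd^{3c_3/a}n.
\]
All steps remain defined, with the same bound on the order, after a failure or when $f(0)>1$. Output the center of $B_J$ if its norm in $\X$ is at most $4$, and output $0$ otherwise.
\end{proof}

We now remove the assumption that the scale is known.

\begin{lemma}\label{lem:candidate}
There is a rule of order at most $Cd^{c_2/a}n$ whose outcome satisfies, for every $\mu$,
\[
\E f(Z)\le Cf(0),\qquad\Prob\big(\Delta(Z)\le Cn^{-\alpha}f(0)\big)\ge1/2.
\]
\end{lemma}

\begin{proof}
Draw $S$ from Lemma \ref{lem:scale} with $u(x)=\|x\|^p$. Since $b(s)\le f(0)/s$, we have $\E S\le Cf(0)$. For a large absolute constant $c_4$, with probability at least $3/4$,
\begin{equation}\label{eq:good}
S\le c_4f(0)\quad\text{and}\quad b(S)\le c_4.
\end{equation}
Let $A=\{u>n^2S\}$, and obtain $\nu$ from $\mu$ by moving all mass in $A$ to $0$. If $S=0$, output $0$. Otherwise run Lemma \ref{lem:search} on $\nu$ scaled by $(c_4S)^{-1/p}$, and scale the outcome back. In all cases $\|Z\|^p\le CS$, which proves the first claim.

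Under \eqref{eq:good} we have $\mu(A)\le c_4/n^2$, $f_\nu(0)\le c_4S$ and $f(Z)\le Cf(0)$. So with probability at least $9/16$, both \eqref{eq:good} and $f_\nu(Z)-R(\nu)\le Cn^{-\alpha}f(0)$ hold. On this event put $g=\ell_Z-\ell_{z^*}$. Then $-g(0)\le\|z^*\|^p\le2^pf(0)$. By \eqref{eq:set} and Lemma \ref{lem:variance},
\begin{align*}
\Delta(Z)&=\int g\,d\nu-\mu(A)g(0)+\int_Ag\,d\mu\\
&\le C(n^{-\alpha}+n^{-2})f(0)+C\Delta(Z)^\vartheta\big(n^{-\alpha}f(0)\big)^{1-\vartheta}.
\end{align*}
Since $\alpha\le2$, Young's inequality gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first turn Lemma \ref{lem:candidate} into a bound in expectation. Given a current point $w$, draw $Z$ from that lemma. Estimate $m=f(Z)-f(w)$ three times independently, using Lemma \ref{lem:mean} with parameter $n$ and $g=\ell_Z-\ell_w$. Let $w'=Z$ if the median estimate is negative, and $w'=w$ otherwise.

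Condition on $Z$, and put $Y=\max(\Delta(w),\Delta(Z))$ and $\Phi=f(w)+f(Z)$. If $|m|\le Y/10$, either choice has $\Delta(w')\le\frac{10}9\min(\Delta(w),\Delta(Z))$. Suppose that $|m|>Y/10$. Choosing the worse point requires two estimates to be wrong by at least $|m|$. Since $1/(1-\vartheta)\le2$, this has probability at most
\[
\min\Big(1,\frac{C\|g\|_{[n]}^2}{m^2}\Big)
\le C\Big(\frac{n^{-a}Y^\vartheta\Phi^{1-\vartheta}}{|m|}\Big)^{1/(1-\vartheta)}
\le\frac{Cn^{-\alpha}\Phi}{|m|},
\]
and it increases $\Delta$ by $|m|$. In both cases
\[
\E[\Delta(w')\mid Z]\le\tfrac{10}9\min(\Delta(w),\Delta(Z))+Cn^{-\alpha}\Phi.
\]
Now average over $Z$ and use $f(w)\le f(0)+\Delta(w)$. For $n\ge n_0(p,q,\gamma)$,
\[
\E\Delta(w')\le\big(\tfrac59+Cn^{-\alpha}\big)\Delta(w)+Cn^{-\alpha}f(0)
\le\tfrac23\Delta(w)+Cn^{-\alpha}f(0).
\]
Start from $w_0=0$, and obtain $w_i$ by this step with $n_i=\lceil1.1^in_0\rceil$. As $\frac23\cdot1.1^\alpha<1$, induction gives $\E\Delta(w_i)\le Cn_i^{-\alpha}f(0)$. The orders form a geometric sum, so $w_i$ is the outcome of a rule of order at most $Cd^{c_2/a}n_i$.

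The convergent series $P^0(\mu)=\sum_w\Prob(w_i=w)f_\mu(w)$ is a polynomial whose degree exceeds this order by at most one. It satisfies
\[
R(\mu)\le P^0(\mu)\le R(\mu)+Cn_i^{-\alpha}f_\mu(0).
\]
Let $\mu-x$ be the translate of $\mu$ by $-x$, and put $P(\mu)=\int P^0(\mu-x)\,d\mu(x)$. This raises the degree by at most one more. By \eqref{eq:pair},
\[
R\le P\le(1+Cn_i^{-\alpha})R.
\]
If $r\ge Cd^{c_2/a}$ with $C$ large enough, we can choose $i$ so that the degree is at most $r$ and $n_i\ge crd^{-c_2/a}$. Since $\alpha/a\le2$, we get $n_i^{-\alpha}\le Cd^{2c_2}r^{-\alpha}$. Then \eqref{eq:polar} gives the required $h$, with $c_0=2c_2$. For smaller $r$, the gap $2$ from \eqref{eq:pair} suffices after increasing $C$.

On a product space, $R(\mu)$ is the sum of the values of $R$ on the marginals. So the sum of the functions $h$ for the factors satisfies \eqref{eq:gap} with the same gap.
\end{proof}

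\subsection{Proof of Theorem \ref{thm:optimal}}

\begin{lemma}\label{lem:blowup}
Along a sequence $r\to\infty$, let $Q_r$ be real polynomials of degree at most $2r$ with $|Q_r(\tau)|\le C(1+\tau^2)$ on $[-r,r]$. Then $Q_r$ cannot converge pointwise on $[-1,1]$ to $c|\tau|^\kappa$ with $c>0$ and $0<\kappa<2$.
\end{lemma}

\begin{proof}
Let $r\ge4$, let $N\in\{r,r+1\}$ be odd, and put $w(\tau)=(\mathsf T_N(\tau/r)/\tau)^2$. Then $0\le w\le\min(4,\tau^{-2})$ on $[-r,r]$, and $w$ is bounded below on $[-1,1]$ by a positive absolute constant. Both $w$ and $Q_rw$ have degree at most $4r$ and are uniformly bounded on $[-r,r]$. By Bernstein's inequality, their first two derivatives are uniformly bounded on $[-1,1]$. The quotient rule then bounds $Q_r''$ there. Hence $|Q_r(\tau)+Q_r(-\tau)-2Q_r(0)|\le C'\tau^2$ on $[-1,1]$, and $c|\tau|^\kappa$ violates this for small $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
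The upper bound is Theorem \ref{thm:main}. Coordinate projections are contractions, so $R$ is unchanged when a measure on a coordinate subspace is viewed in $\ell_s^d$. It thus suffices to treat $d=2$. Since $\ell_1^2$ and $\ell_\infty^2$ are isometric, we may assume $s>1$.

The sequence $\Gamma_r$ is nonincreasing. If the lower bound fails, then along a sequence $r\to\infty$ there are $P_r=P_{h_r}$ of order $r$ with
\[
|P_r-R|\le\varepsilon_rR,\qquad\varepsilon_r=o(r^{-\alpha}).
\]
We contradict Lemma \ref{lem:blowup} in each of four cases. Let $e_1,e_2$ be the unit vectors, let $|\tau|\le r$, and put $t=\tau/r$. All measures below are symmetric in the first coordinate. By convexity, it suffices to minimize over the points $ze_2$. Put
\[
\mu_t=\tfrac{1+t}2\delta_{e_2}+\tfrac{1-t}2\delta_{-e_2},\qquad\nu_1=\tfrac12(\delta_{e_1}+\delta_{-e_1}).
\]

\emph{Case 1: $p=1$.} Here $R(\mu_t)=1-|t|$, so $Q_r=r(1-P_r(\mu_t))$ is uniformly within $o(1)$ of $|\tau|$.

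\emph{Case 2: $p>2$ and $p\ge q$.} Let $\mu=(1-u)\delta_0+u\delta_{e_2}$ with $u=t^2/2$. Direct minimization gives
\[
R(\mu)/u=\Big(1+\big(u/(1-u)\big)^{1/(p-1)}\Big)^{1-p}\le1.
\]
With $\alpha=2/(p-1)<2$, the function $r^\alpha(1-R(\mu)/u)$ is at most $C|\tau|^\alpha$ and converges to $c|\tau|^\alpha$. Since $P_r(\delta_0)=0$, the function $Q_r=r^\alpha(1-P_r(\mu)/u)$ is a polynomial in $\tau$. It differs from the former by at most $r^\alpha\varepsilon_r\to0$.

\emph{Case 3: $1<p\le2$ and $q=2$.} Here $\alpha=2$. Take $\nu=\delta_0$ and $\kappa=p$ if $p<2$. Take $\nu=\nu_1$ and $\kappa=s<2$ if $p=2$. Then $\psi(z)=f_\nu(ze_2)-f_\nu(0)$ increases with $|z|$, and $\psi(z)\sim c|z|^\kappa$ as $z\to0$. Choose $\eta_r\to0$ with $r^2\varepsilon_r/\eta_r\to0$, and let $b=\eta_rr^{\kappa-2}$. Consider
\begin{align*}
G(t)&=R((1-b)\mu_t+b\nu)-(1-b)R(\mu_t)-bf_\nu(0)\\
&=\min_{|z|\le1}\big[(1-b)(f_{\mu_t}(ze_2)-R(\mu_t))+b\psi(z)\big].
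\end{align*}
The minimizer of $f_{\mu_t}(ze_2)$ is $z_t=\tanh(\operatorname{artanh}(t)/(p-1))$. So $|z_t|\le C|t|$, and $z_t\sim t/(p-1)$ as $t\to0$. Taking $z=z_t$ shows that
\[
0\le G(t)\le b\psi(z_t)\le C\eta_rr^{-2}|\tau|^\kappa.
\]
The second derivative of $f_{\mu_t}(ze_2)$ on $(-1,1)$ is at least $p(p-1)2^{p-2}$. For fixed $\tau$, the minimizer in $G(t)$ is therefore $z_t+O(\sqrt{\eta_r}/r)$. Hence $r^2G(t)/\eta_r\to c'|\tau|^\kappa$ with $c'>0$. Replacing $R$ by $P_r$ in the first expression for $G$ gives a polynomial, and changes $r^2G/\eta_r$ by at most $2r^2\varepsilon_r/\eta_r\to0$.

\emph{Case 4: $p>1$ and $s=q>\max(2,p)$.} Let $p'$ and $q'\in[1,2)$ be the conjugate exponents. We choose $L=L_r\to\infty$ so that $\omega=L^{p/2-1}/r\to0$ and
\begin{equation}\label{eq:choice}
L^{p/2}\le r,\qquad L^2\omega^{2-q'}\to\infty,\qquad\varepsilon_r=o(\omega^{q'}).
\end{equation}
For $p\ge2$ take $L=r^{2/p}$, so that $\omega=1/L$ and $\omega^{q'}=r^{-\alpha}$. For $p<2$ take $L=\lambda_rr^{\alpha(1/2-1/q)}$. Then \eqref{eq:alpha} gives
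\[
\omega^{q'}=\lambda_r^{(p/2-1)q'}r^{-\alpha},\qquad L^2\omega^{2-q'}=\lambda_r^{2+(p/2-1)(2-q')},
\]
and \eqref{eq:choice} holds if $\lambda_r\to\infty$ slowly enough.

Let $u_\pm=(L^{-p/2}\pm t)^2/16$ and $u=u_++u_-\le1/4$, and put
\[
\mu=(1-u)\nu_1+u_+\delta_{Le_2}+u_-\delta_{-Le_2}.
\]
Then $uL^p\le1+\tau^2$ and $f_\mu(0)\le2+\tau^2$. Put $\psi(z)=\|(1,z)\|_q^p-1$ and $w=p(u_+-u_-)L^{p-1}=p\omega\tau/4$. By convexity and Taylor's formula,
\[
f_\mu(0)-f_\mu(ze_2)=wz-(1-u)\psi(z)-\theta(z),
\]
where $\theta\ge0$ everywhere and $\theta(z)\le CuL^{p-2}z^2$ for $|z|\le1$.

For finite $q$ we have $\psi(z)\sim\frac pq|z|^q$ at zero and $\psi(z)\ge c\min(|z|^q,|z|^p)$. For $q=\infty$ we have $\psi(z)=(|z|^p-1)_+$. In both cases $\psi^*(v)=\sup_z(vz-\psi(z))$ is at most $C(|v|^{q'}+|v|^{p'})$. As $v\to0$, it is asymptotic to $c|v|^{q'}$ and is attained at some $z$ with $|z|\le\min(1,C|v|^{q'-1})$.

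Thus $G=f_\mu(0)-R(\mu)$ satisfies
\[
0\le G\le(1-u)\psi^*\big(w/(1-u)\big)\le C\omega^{q'}(1+\tau^2).
\]
For the last step, note that $q'<p'$, that $|w|\le1/2$ if $p\le2$, and that $p'<2$ if $p>2$. For fixed $\tau$ we have $u\to0$, and the middle inequality is an equality up to $O(L^{-2}\omega^{2q'-2})=o(\omega^{q'})$. Hence $G/\omega^{q'}\to c'|\tau|^{q'}$ with $c'>0$. The polynomial $Q_r=(f_\mu(0)-P_r(\mu))/\omega^{q'}$ has degree at most $2r$ in $\tau$. By \eqref{eq:choice} it differs from $G/\omega^{q'}$ by $o(1)(2+\tau^2)$, which gives the contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:metric}}

\begin{proof}
We always have $\E R(\hat\mu_k)\le R(\mu)$. So if $\rho_r>0$, the function $h=R(\frac1r\sum_i\delta_{x_i})/\rho_r$ satisfies $R\le P_h\le R/\rho_r$. This proves the first inequality.

Let $h$ have gap $\Gamma$, and fix $\mu$. Expand $\E P_h(\hat\mu_k)$ according to which of the $r$ sample indices coincide. A partition with $j$ blocks has weight $k^{j-r}\prod_{i<j}(1-i/k)$. Hence $\E P_h(\hat\mu_k)=Q(1/k)$ for a polynomial $Q$ of degree less than $r$ with $Q(0)=P_h(\mu)$. Also $0\le Q(1/k)\le\Gamma^pR(\mu)$ for all $k\ge1$.

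Let $k_0=2r^2$, and let $A$ be the maximum of $|Q|$ on $[0,1/k_0]$. Markov's polynomial inequality gives $|Q'|\le k_0^2A$ there. Every point of this interval is within $1/(2k_0^2)$ of some $1/k$ with $k\ge k_0$. So $A\le\Gamma^pR(\mu)+A/2$, and $|Q'|\le8r^4\Gamma^pR(\mu)$. For $k\ge k_0$ it follows that
\[
R(\mu)\le Q(0)\le\Gamma^p\big(\E R(\hat\mu_k)+8r^4R(\mu)/k\big).
\]
This proves the second inequality, which is trivial for $k<k_0$. The equivalence follows by letting $k\to\infty$ and then $r\to\infty$.

In $\ell_\infty^d$, let $\mu$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. Opposite points have distance $2$, so $R(\mu)=1$. Given $k$ samples, put $z_i=\pm1/2$ if exactly one sample lies on axis $i$ and it equals $\pm e_i$. Put $z_i=0$ otherwise. A sample that is alone on its axis has distance $1/2$ from $z$, and all others have distance $1$. Thus $\rho_k\le2^{-p}+k/d$. Take $k=\lceil r^2\sqrt d\,\rceil$.
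\end{proof}

\subsection{Proof of Proposition \ref{prop:mae}}

\begin{proof}
By restricting to an axis and by summing over coordinates, it suffices to treat $\X=\R$. We claim that gap $\Gamma$ is achievable if and only if some polynomial $Q$ of degree at most $r-2$ satisfies
\begin{equation}\label{eq:Q}
1\le(1+|t|)Q(t)\le\Gamma\qquad(|t|\le1).
\end{equation}
For the measure on $\{-1,1\}$ with mean $t$ we have $R=1-|t|$. So $P_h$ vanishes at $t=\pm1$ and has the form $(1-t^2)Q(t)$, which gives \eqref{eq:Q}. Conversely, let $t(v)=2\mu((-\infty,v])-1$. A median minimizes $f_\mu$, so $R(\mu)=\frac12\int(1-|t(v)|)\,dv$. Therefore
\[
P(\mu)=\frac12\int(1-t(v)^2)Q(t(v))\,dv
\]
is a polynomial of degree at most $r$ that satisfies \eqref{eq:gap}.

We may take $Q$ even. For $r\le3$ it is constant, so $\Gamma_r=2$. For $r=4$ it is proportional to $1-bt^2$. At $b=1/2$, the function $(1+t)(1-bt^2)$ on $[0,1]$ has minimum $1$ at both endpoints. Its maximum is $(17+7\sqrt7)/27$, at $t_0=(\sqrt7-1)/3$. Decreasing $b$ increases the ratio of its values at $t_0$ and $0$. Increasing $b<1$ increases the ratio of its values at $t_0$ and $1$. So $b=1/2$ is optimal. With $w=(1-t(v)^2)/4$ it gives $P=\int(w+4w^2)\,dv$. The stated formula follows from
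\[
\E(x_{(4)}-x_{(1)})=\int(4w-2w^2)\,dv,\qquad\E(x_{(3)}-x_{(2)})=\int6w^2\,dv.
\]

By \eqref{eq:Q}, the polynomial $1-(1-t^2)Q+(\Gamma-1)/2$ is within $(\Gamma-1)/2$ of $|t|$. Hence $\Gamma_r\ge1+(2\beta+o(1))/r$. For the converse, let $\psi=1/(1+|t|)$ and $\chi=(1-t^2)^k$ with $k$ fixed. Both $\psi+|t|$ and $(1-\chi)\psi$ are $C^2$. By the theorems of Bernstein and Jackson, there are polynomials $A$ and $A'$ of degrees at most $r-2-2k$ and $r-2$ with
\[
\|A-\psi\|_\infty\le(\beta+o(1))/r,\qquad\|A'-(1-\chi)\psi\|_\infty=O(r^{-2}).
\]
Since $(1+|t|)\chi\le1+k^{-1/2}$, the polynomial $Q=\chi A+A'$ satisfies
\[
|(1+|t|)Q-1|\le(1+k^{-1/2})(\beta+o(1))/r.
\]
Rescale $Q$ to obtain \eqref{eq:Q}, and let $r\to\infty$ and then $k\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sampling}}

\begin{proof}
(i) By \eqref{eq:hbound}, $|h|\le(2\mathrm e)^r(\Gamma D)^p$ on $\mathcal M_1^r$. Hence $\E P_h(\hat\mu_k)\to P_h(\mu)$ for every Borel probability measure $\mu$ on $\mathcal M_1$. Also $\E R(\hat\mu_k)\to R(\mu)$, since $R^{1/p}$ is bounded and is $1$-Lipschitz for the $p$-Wasserstein distance. So \eqref{eq:gap} extends to the measures $\mu^y$, and $c_*^p\le\E U\le\Gamma^pc_*^p$. Hoeffding's inequality gives \eqref{eq:interval}.

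(ii) Regard \eqref{eq:gap} as a system of linear inequalities for the values of a symmetric $h$. Each inequality involves finitely many values. Suppose that every finite subsystem were solvable. By adding the inequalities for the measures that occur in \eqref{eq:polar}, it would then have a solution obeying \eqref{eq:hbound}. Tychonoff's theorem would give a solution of the whole system, contrary to $\Gamma<\Gamma_r(\X,p)$.

So some finite subsystem has no solution. By Farkas' lemma, there are finitely supported nonnegative measures $\Pi_0,\Pi_1$ on $\mathcal P$ with
\[
\int\mu^{\otimes r}\,d\Pi_0(\mu)=\int\mu^{\otimes r}\,d\Pi_1(\mu),\qquad R_1>\Gamma^pR_0,\quad\text{where }R_i=\int R\,d\Pi_i.
\]
They have equal positive mass, which we normalize to one. Let $\mathcal M_1$ be the union of the supports involved, and let $\delta=(R_1-\Gamma^pR_0)/3$.

Under hypothesis $i\in\{0,1\}$, draw $\mu^1,\dots,\mu^J$ independently from $\Pi_i$. Let $e$ be uniform on $\{1,\dots,J\}$, let $x$ have conditional law $\mu^e$, and put $F(x,e)=e$. As $J\to\infty$, the value $c_*^p=\frac1J\sum_jR(\mu^j)$ tends to $R_i$ in probability. When the $K$ observed measurements are distinct, the observations have the same law under both hypotheses. The total variation distance is therefore at most $K^2/J$.

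Suppose that $U$ satisfied \eqref{eq:interval} with probability at least $2/3$ for all these problems. Comparing $U$ with $(R_1+\Gamma^pR_0)/2$ would identify either hypothesis with probability at least $2/3-o(1)$. This is impossible as $J\to\infty$.
\end{proof}

\end{document}
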